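\documentclass[preprint,12pt]{elsarticle}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{example}{Example}
\newtheorem{defn}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\begin{frontmatter}

\title{Robust diffusive stability and skew Lyapunov functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove a converse Lyapunov theorem for robust diffusive stability (RDS). Copies of finitely many stable discrete-time positive linear systems are placed on an undirected network and coupled through one nonnegative diffusion matrix. All such networks are stable, with a common margin, if and only if certain associated \emph{transit matrices} have a common \emph{skew Lyapunov function}. This is an antisymmetric convex-concave function that compares two states, and the comparison need not be transitive. An explicit sequence of second-order cone programmes finds such a function whenever one exists. We then show that ordinary common Lyapunov functions for the transit matrices locate the stability threshold to within a sharp factor of two, and locate it exactly if and only if two patches are the worst case. For pairs of extended Leslie matrices with dispersal along two subdiagonal transitions, one determinant decides RDS on all networks; this fails for three transitions. Finally, for order-preserving nonlinear systems on a box, skew functions give an exact formula for the worst-case limiting mean population.
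\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}
A structured population that would die out on each of several isolated patches may grow once the patches are connected. This is known as \emph{dispersal-driven growth} \cite{Guiv}, and positive systems for which it cannot happen are called \emph{robustly diffusively stable} (RDS). The standard way of establishing RDS is to exhibit a common Lyapunov function of a special form. Common linear copositive Lyapunov functions, which come from the theory of switched positive systems \cite{MasSho}, were used by Guiver, Packman and Townley \cite{Guiv} and, for systems with an invariant cone, by De Leenheer \cite{deLee}. Diffusive solutions of the Lyapunov inequality on cones have since been studied in \cite{Mas}. For identical nonlinear cells, contraction in a diagonally weighted $L^p$ norm rules out diffusive instability \cite{AmSon}.

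Our starting point is the paper of McGrane-Corrigan, de Andrade Moral and Mason \cite{MMM}. For two patches with diagonal coupling, they showed that a common diagonal Lyapunov function suffices for RDS, as does a joint linear copositive one when one of the matrices is irreducible. For Leslie matrices, they showed that dispersal from one age class never destabilises, whereas dispersal from two classes can. They asked for necessary conditions and for extensions to nonlinear models. As far as we know, no class of Lyapunov functions has been shown to be necessary for RDS.

We identify a class that is both necessary and sufficient. We keep the discrete-time model of \cite{MMM}, with an arbitrary admissible diffusion matrix $D$, and ask for stability with a common margin on every undirected network whose links carry multiples of $D$. The answer is expressed through \emph{transit matrices} $C_a$, which map the immigrants to a patch of type $a$ to the emigrants that they eventually produce. An ordinary Lyapunov inequality $V(C_ax)-V(x)<0$ turns out to be too strong. The right condition is
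\[
H(C_ax,x)<0,\qquad\text{where } H(x,y)=-H(y,x)\text{ and $H$ is convex in $x$.}
\]
Such an $H$ can rank states cyclically, so it can certify RDS for systems that are unstable under switching and have no common Lyapunov function of any kind.

Antisymmetric convex-concave functions were used by Krauss \cite{Kra} to represent monotone operators, and by Ghoussoub and Moameni \cite{GhoMoa} in a duality for measure-preserving involutions. When $H$ is quadratic, its skew part plays the role of the $G$-scaling in robust control \cite{FTD}. Our contribution is to show that these functions characterise RDS exactly, to construct them, and to determine when ordinary Lyapunov functions can replace them.

Section \ref{sec:prel} sets up the problem. The converse theorem, together with a convergent sequence of finite convex tests, is proved in Section \ref{sec:skew}. Section \ref{sec:gap} measures the conservatism of ordinary common Lyapunov functions. Section \ref{sec:Les} settles the case of a pair of Leslie matrices with two dispersing subdiagonal transitions, and Section \ref{sec:non} treats order-preserving nonlinear systems on a box.

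\section{Preliminaries and problem definition}\label{sec:prel}
Inequalities between vectors or matrices are entrywise. As in \cite{MMM}, $v>0$ means $v\geq0$ and $v\neq0$, while $v\gg0$ means that every entry is positive. We write $\preceq$ for the semidefinite order, $\|\cdot\|$ for the Euclidean norm and its induced norm, and $\rho$ for the spectral radius. The unit vectors are $e_i$, the all-ones vector is $\one$, and $J=\one\one^T$. We use the following standard facts \cite{BerPle}; the last is the regular splitting theorem.

\begin{thm}\label{thm:PF}
Let $X,Y$ be nonnegative square matrices of the same size, and let $r>0$.
\begin{enumerate}
\item $\rho(X)$ is an eigenvalue of $X$ with an eigenvector $w>0$. If $X\leq Y$, then $\rho(X)\leq\rho(Y)$ and $\|X\|\leq\|Y\|$.
\item $\rho(X)<r$ if and only if $Xv\ll rv$ for some $v\gg0$.
\item If $Xw\geq rw$ for some $w>0$, then $\rho(X)\geq r$.
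\item If $\rho(X)<r$, then $\rho(X+Y)<r$ if and only if $\rho((rI-X)^{-1}Y)<1$.
\end{enumerate}
\end{thm}

The joint spectral radius of a finite family $\cC=\{C_1,\dots,C_m\}$ is
\begin{equation}\label{eq:jsr}
\hat\rho(\cC)=\lim_{t\to\infty}\max\|C_{a_1}\cdots C_{a_t}\|^{1/t}=\sup_{t\geq1}\max\rho(C_{a_1}\cdots C_{a_t})^{1/t},
\end{equation}
where the second equality is the Berger--Wang theorem. For each $r>\hat\rho(\cC)$ there is a vector norm in which every $C_a$ has induced norm less than $r$, and $\cC$ has a common Lyapunov function if and only if $\hat\rho(\cC)<1$. See \cite{Jun} for these facts.

\subsection{Problem definition}
Let $\cA=\{A_1,\dots,A_m\}$ consist of Schur-stable matrices in $\R^{n\times n}_+$, one for each type of habitat. Let $D\in\R_+^{n\times n}$ satisfy $D\leq A_a$ for all $a$. A \emph{network} consists of $N\geq1$ patches, a type $a_i\in\{1,\dots,m\}$ for each patch, and a symmetric stochastic matrix $P\in\R_+^{N\times N}$. The coupled system is
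\begin{equation}\label{eq:net}
x_i(t+1)=A_{a_i}x_i(t)+\sum_{j=1}^Np_{ij}D\big(x_j(t)-x_i(t)\big),\qquad 1\leq i\leq N,
\end{equation}
and its system matrix is $M=\diag(A_{a_i}-D)+P\otimes D\geq0$. The model of \cite{MMM} is the case $N=2$, $p_{12}=1$.

\begin{defn}
The pair $(\cA,D)$ is \emph{RDS on networks} if $\sup\rho(M)<1$, where the supremum is over all networks.
\end{defn}

This holds trivially when $D=0$, so suppose that $D$ has $d\geq1$ non-zero rows. Write $D=U\hat D$, where $\hat D\in\R_+^{d\times n}$ consists of these rows and $U$ consists of the corresponding columns of $I$. The \emph{transit matrices} are
\[
C_a=\hat D(I-A_a+D)^{-1}U\in\R^{d\times d}_+.
\]
For any family $\cC=\{C_1,\dots,C_m\}$ in $\R_+^{d\times d}$, any types $a_1,\dots,a_N$ and any $W\in\R_+^{N\times N}$, let $T(W)$ be the block matrix whose $(i,j)$ block is $w_{ij}C_{a_i}$. Put
\[
\sigma(\cC)=\sup\rho(T(P)),
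\]
again over all networks. Note that $\sigma(r\cC)=r\sigma(\cC)$ for $r>0$.

\begin{lem}\label{lem:red}
Let $\cC$ be the family of transit matrices. On each network, $\rho(M)<1$ if and only if $\rho(T(P))<1$. Moreover, $(\cA,D)$ is RDS on networks if and only if $\sigma(\cC)<1$.
\end{lem}
\begin{proof}
Let $r_0=\max_a\rho(A_a-D)<1$. For $r_0<r\leq1$, define
\[
C_a(r)=\hat D(rI-A_a+D)^{-1}U=\sum_{t\geq0}r^{-t-1}\hat D(A_a-D)^tU,
\]
and let $T_r$ be the matrix $T(P)$ formed from the $C_a(r)$. Apply Theorem \ref{thm:PF}(4) with $X=\diag(A_{a_i}-D)$ and $Y=(I\otimes U)(P\otimes I)(I\otimes\hat D)$. A cyclic permutation of the factors in $(rI-X)^{-1}Y$ gives $T_r$. Hence $\rho(M)<r$ if and only if $\rho(T_r)<1$, and $r=1$ gives the first claim.

The series shows that $C_a(r)\geq C_a/r$. So if $\rho(M)<r<1$ on all networks, then $\sigma(\cC)\leq r$. The series also shows that $C_a(r)$ is continuous in $r$ with a fixed zero pattern. If $(1+\varepsilon)\sigma(\cC)<1$ with $\varepsilon>0$, we can therefore choose $r<1$ with $C_a(r)\leq(1+\varepsilon)C_a$ for all $a$. Then $\rho(M)<r$ on all networks.
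\end{proof}

Taking $N=1$ shows that $\rho(C_a)<1$. Taking $N=2$, $p_{12}=1$ shows that the two-patch system of types $a,b$ is stable if and only if $\rho(C_aC_b)<1$.

\section{Robust diffusive stability and skew Lyapunov functions}\label{sec:skew}
In this section and the next, $\cC=\{C_1,\dots,C_m\}$ is an arbitrary family in $\R_+^{d\times d}$ unless stated otherwise, and $\sigma=\sigma(\cC)$.

\begin{defn}
A \emph{skew function} on a convex set $X$ is a continuous map $H:X\times X\to\R$ that is convex in its first argument and satisfies $H(x,y)=-H(y,x)$. A skew function on $\R^d_+$ is a \emph{common skew Lyapunov function} (CSLF) for $\cC$ if
\begin{enumerate}
\item $H(tx,ty)=t^2H(x,y)$ for all $t\geq0$, and $H(x,0)>0$ for all $x>0$;
\item $H(C_ax,x)<0$ for all $x>0$ and all $a$.
\end{enumerate}
\end{defn}

If a norm $V$ is a common Lyapunov function, then $V(x)^2-V(y)^2$ is a CSLF. A skew function is concave in its second argument, so for every symmetric stochastic $P$ and all $x_1,\dots,x_N\in X$,
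\begin{equation}\label{eq:jensen}
\sum_iH\Big(x_i,\sum_jp_{ij}x_j\Big)\geq\sum_{i,j}p_{ij}H(x_i,x_j)=0.
\end{equation}
This inequality will give sufficiency. For necessity we need two lemmas. The first shows that the row sums of $P$ matter only through its norm.

\begin{lem}\label{lem:W}
If $W$ is symmetric and nonnegative, then $\rho(T(W))\leq\sigma\|W\|$ for every choice of types.
\end{lem}
\begin{proof}
Let $r>\|W\|=\rho(W)$. By Theorem \ref{thm:PF}(2), there is $\psi\gg0$ with $W\psi\ll r\psi$. This condition is open and homogeneous, so we may take $\psi$ to have integer entries. Replace patch $i$ by $\psi_i^2$ copies of the same type, and join each copy of $i$ to each copy of $j$ with weight $w_{ij}/(r\psi_i\psi_j)$. The resulting matrix is symmetric, with row sums $(W\psi)_i/(r\psi_i)<1$. Increase its diagonal to obtain a symmetric stochastic matrix $P$.

Let $T(W)u=\lambda u$, where $\lambda=\rho(T(W))$ and $u=(u_i)>0$. Define $\tilde u$ by assigning $u_i/\psi_i$ to every copy of $i$. Then $T(P)\tilde u\geq(\lambda/r)\tilde u$, so $\lambda\leq r\sigma$. Now let $r\downarrow\|W\|$.
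\end{proof}

The second lemma controls a small enlargement of $\cC$, uniformly over networks. Let $\bar C$ be the entrywise maximum of the $C_a$. For an integer $k\geq1$, put
\[
c=\|\bar C\|,\qquad C_a^{(k)}=(I+J/k)C_a,\qquad \varepsilon_k=2c\,(d^2/k)^{1/d}.
\]

\begin{lem}\label{lem:cont}
If $k>d^2$, then the family $\cC^{(k)}=\{C_a^{(k)}\}$ satisfies $\sigma(\cC^{(k)})\leq\sigma+\varepsilon_k$.
\end{lem}
\begin{proof}
We may assume that $c>0$. Fix $\eta$ with $(d^2/k)^{1/d}<\eta\leq1$, and scale $\cC$ so that $\sigma+2c\eta=1$. It suffices to prove that $\sigma(\cC^{(k)})\leq1$.

Fix a network and order the coordinates by class rather than by patch. Then $T=T(P)=\Gamma(I_d\otimes P)$, where $\Gamma$ has $N\times N$ blocks $\Gamma_{ll'}=\diag_i((C_{a_i})_{ll'})$. Let $R=(I-T)^{-1}\geq0$, partitioned in the same way.

We first bound the diagonal blocks of $R$. Fix $l$ and put $Q=(R\Gamma)_{ll}\geq0$. Choose nonnegative unit vectors $\phi,\psi$ with $\psi^TQ\phi=\|Q\|$. Let $\delta>0$ satisfy $(1+2\delta)\sigma<1$, and set $W=P+\delta(\phi\psi^T+\psi\phi^T)$. Lemma \ref{lem:W} gives $\rho(T(W))<1$. Since
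\[
T(W)\geq T+\delta\,\Gamma(e_l\otimes\phi)(e_l\otimes\psi)^T,
\]
Theorem \ref{thm:PF}(4) gives $\delta\,\psi^TQ\phi<1$. Thus $\|Q\|\leq2\sigma/(1-\sigma)$. As $R_{ll}=I+QP$,
\[
\|R_{ll}\|\leq\kappa:=\frac{2}{1-\sigma}=\frac1{c\eta}.
\]

Next, $R_{ll'}$ is the sum of the products of blocks of $T$ along all walks from $l$ to $l'$ in $\{1,\dots,d\}$. Cut such a walk at its last visit to $l$, then at its last visit to the index that comes next, and so on. This expresses it as closed walks at distinct indices, joined by single steps. Hence
\[
R_{ll'}\leq\sum R_{l_0l_0}T_{l_0l_1}R_{l_1l_1}\cdots T_{l_{j-1}l_j}R_{l_jl_j},
\]
where the sum is over sequences of distinct indices $l=l_0,\dots,l_j=l'$. Since $\|T_{ll'}\|\leq\bar C_{ll'}$, the matrix of block norms of $R$ is at most $\kappa\sum_{j<d}(\kappa\bar C)^j$. Therefore
\[
\|R\|\leq\kappa\sum_{j<d}(\kappa c)^j\leq\frac{d}{c\eta^d}.
\]

Replacing $\cC$ by $\cC^{(k)}$ adds to $T$ a matrix $Y\geq0$ with $\|Y\|\leq dc/k$. So $\|RY\|\leq d^2/(k\eta^d)<1$, and $\rho(T+Y)<1$ by Theorem \ref{thm:PF}(4).
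\end{proof}

We can now describe the finite tests. Let $\mathcal S_k$ be the set of vectors in $\{1,\dots,k\}^d$ with at least one entry equal to $k$. Let $i=(a_i,s_i)$ range over $\{1,\dots,m\}\times\mathcal S_k$, which has at most $mdk^{d-1}$ elements. The $k$th test asks for vectors $v_i\in\R^d_+$ such that
\begin{equation}\label{eq:test}
v_i^TC^{(k)}_{a_i}s_j+v_j^TC^{(k)}_{a_j}s_i<2\sqrt{(v_i^Ts_i)(v_j^Ts_j)}\qquad\text{for all }i,j.
\end{equation}
These are second-order cone constraints on the $v_i$. Our main result is the following.

\begin{thm}\label{thm:main}
For a finite family $\cC$ in $\R^{d\times d}_+$, the following are equivalent.
\begin{itemize}
\item[(i)] $\sigma(\cC)<1$.
\item[(ii)] $\cC$ has a CSLF.
\item[(iii)] The inequalities \eqref{eq:test} have a solution for some $k$.
\end{itemize}
Moreover, \eqref{eq:test} has a solution for every $k>d^2$ with $\sigma(\cC)+\varepsilon_k<1$. In particular, $(\cA,D)$ is RDS on networks if and only if its transit matrices have a CSLF.
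\end{thm}
\begin{proof}
\emph{(ii) implies (i).} Let $H$ be a CSLF, and suppose that $\lambda=\rho(T(P))\geq1$ on some network. There is $u=(u_i)>0$ with $\lambda u_i=C_{a_i}z_i$, where $z_i=\sum_jp_{ij}u_j$. The $z_i$ are not all zero, and $H(0,z_i)=-H(z_i,0)\leq0$. By \eqref{eq:jensen} and convexity,
\[
0\leq\sum_iH(u_i,z_i)\leq\sum_i\Big(\lambda^{-1}H(C_{a_i}z_i,z_i)+(1-\lambda^{-1})H(0,z_i)\Big)<0.
\]
This contradiction shows that $\sigma\leq1$. By continuity and homogeneity, $H$ is also a CSLF for $(1+\varepsilon)\cC$ for some $\varepsilon>0$. Hence $\sigma<1$.

\emph{(i) implies (iii).} Take any $k>d^2$ with $\sigma+\varepsilon_k<1$, so that $\sigma(\cC^{(k)})<1$ by Lemma \ref{lem:cont}. With indices as in \eqref{eq:test}, let $\mathcal K$ be the set of pairs $(\mu,Z)$ in which $\mu$ is a probability vector and $Z$ is a symmetric nonnegative matrix with $Z\preceq\diag(\mu)$. These conditions imply $z_{ij}^2\leq\mu_i\mu_j$, so $\mathcal K$ is compact and convex. Define a linear map $\Phi=(\Phi_i)$ by
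\[
\Phi_i(\mu,Z)=C^{(k)}_{a_i}\sum_jz_{ij}s_j-\mu_is_i.
\]

Suppose that $\Phi(\mu,Z)\geq0$ for some $(\mu,Z)\in\mathcal K$. On the support of $\mu$, put $w_{ij}=z_{ij}/\sqrt{\mu_i\mu_j}$ and $u_i=\sqrt{\mu_i}\,s_i$. Then $W$ is symmetric and nonnegative with $W\preceq I$, so $\|W\|\leq1$. Also $C^{(k)}_{a_i}\sum_jw_{ij}u_j\geq u_i$ for each $i$. Theorem \ref{thm:PF}(3) and Lemma \ref{lem:W} give $\sigma(\cC^{(k)})\geq1$, a contradiction.

Thus $\Phi(\mathcal K)$ is disjoint from the nonnegative orthant. Strict separation gives vectors $v_i\geq0$ with
\[
\sum_{i,j}z_{ij}\,v_i^TC^{(k)}_{a_i}s_j<\sum_i\mu_i\pi_i,\qquad\text{where }\pi_i=v_i^Ts_i,
\]
for all positive multiples $(\mu,Z)$ of elements of $\mathcal K$. The choice $\mu=e_i$, $Z=e_ie_i^T$ gives \eqref{eq:test} for $j=i$, and shows that $\pi_i>0$. For $j\neq i$, we obtain \eqref{eq:test} from
\[
Z=e_ie_j^T+e_je_i^T,\qquad \mu=\sqrt{\pi_j/\pi_i}\;e_i+\sqrt{\pi_i/\pi_j}\;e_j.
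\]

\emph{(iii) implies (ii).} Put $g_i=(C^{(k)}_{a_i})^Tv_i\geq0$. As \eqref{eq:test} is strict, there are numbers $\zeta_i>0$ with
\begin{equation}\label{eq:zeta}
\zeta_i^2<v_i^Ts_i,\qquad g_i^Ts_j+g_j^Ts_i\leq2\zeta_i\zeta_j\qquad\text{for all }i,j.
\end{equation}
For $x,y\in\R^d$, define
\begin{gather*}
G(x,y)=\min\Big\{(\zeta^T\beta)^2-\sum_i\beta_i\,g_i^Ty\ :\ \beta\geq0,\ \sum_i\beta_is_i\geq x\Big\},\\
H(x,y)=G(x,y)-G(y,x).
\end{gather*}
The minimum exists because $s_i\gg0$ and $\zeta\gg0$. The function $G$ is convex in $x$, as the value of a convex programme, and concave in $y$, as a minimum of affine functions. Being finite on $\R^d\times\R^d$, it is continuous \cite[Theorem 35.1]{Roc}. It is also homogeneous of degree two. Hence $H$ is a skew function that is homogeneous of degree two. For $x>0$, we have $G(x,0)>0$ and $G(0,x)\leq0$, so $H(x,0)>0$.

Let $\beta$ and $\beta'$ be minimisers for $G(x,y)$ and $G(y,x)$ respectively. Using $g_i\geq0$ and \eqref{eq:zeta},
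\[
\sum_i\beta_ig_i^Ty+\sum_j\beta_j'g_j^Tx\leq\sum_{i,j}\beta_i\beta'_j(g_i^Ts_j+g_j^Ts_i)\leq2(\zeta^T\beta)(\zeta^T\beta').
\]
Thus $G(x,y)+G(y,x)\geq(\zeta^T\beta-\zeta^T\beta')^2\geq0$, and therefore $H\leq2G$.

Finally, let $x>0$ and $w=C_ax$. If $w=0$, then $H(w,x)=-H(x,0)<0$. Otherwise, put $t=\max_lw_l/k$, and let $s\in\mathcal S_k$ have entries $\max\{1,\lceil w_l/t\rceil\}$. Then
\[
w\leq ts\leq w+t\one\leq C_a^{(k)}x.
\]
With $i=(a,s)$, the vector $\beta=te_i$ is feasible for $G(w,x)$. Hence
\[
\tfrac12H(w,x)\leq G(w,x)\leq t^2\zeta_i^2-t\,v_i^TC_a^{(k)}x\leq t^2(\zeta_i^2-v_i^Ts)<0,
\]
and $H$ is a CSLF. The last assertion of the theorem follows from Lemma \ref{lem:red}.
\end{proof}

The theorem applies with no irreducibility assumption. Applying it to $\cC/r$ gives the following.

\begin{cor}
Let $r>0$ and $k>d^2$. If the $k$th test for $\cC/r$ has a solution, then $\sigma<r$. If it has none, then $\sigma\geq r-\varepsilon_k$.
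\end{cor}

So $\sigma$, although it is a supremum over networks of all sizes, can be found to any accuracy by bisection. For fixed $d$, accuracy $\varepsilon c$ requires cone programmes of size polynomial in $m$ and $1/\varepsilon$.

The next example shows that a CSLF can exist when no common Lyapunov function does.

\begin{example}\label{ex:three}
Let $d=m=3$ and $C_a=\gamma e_{a+1}e_a^T$, with $\gamma>0$ and indices modulo $3$. Since $C_3C_2C_1=\gamma^3e_1e_1^T$, we have $\hat\rho(\cC)=\gamma$. Consider
\[
H(x,y)=(\one^Tx)^2-(\one^Ty)^2+\frac4\gamma\sum_{l=1}^3(x_ly_{l+1}-x_{l+1}y_l).
\]
Then
\[
H(C_1x,x)=-(4-\gamma^2)x_1^2-(x_1-x_3)^2-x_2(x_2+2x_1+2x_3),
\]
and the expressions for $C_2,C_3$ follow by cyclic symmetry. So $H$ is a CSLF whenever $\gamma<2$. The numbers $H(e_2,e_1)$, $H(e_3,e_2)$ and $H(e_1,e_3)$ are all negative, so the comparison defined by $H$ is not transitive. In Section \ref{sec:Les} we realise $\cC$ as the transit matrices of a Leslie model.
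\end{example}

\section{Common Lyapunov functions and RDS}\label{sec:gap}
Write $\hat\rho=\hat\rho(\cC)$ and $\rho_2=\max_{a,b}\rho(C_aC_b)^{1/2}$, where $a=b$ is allowed. The number $\rho_2$ is the threshold for the two-patch systems with $p_{12}=1$, and $\hat\rho$ is the best bound available from common Lyapunov functions.

The criteria in \cite{MMM} all force $\hat\rho\leq1$ for the transit matrices. To see this, let $z\geq0$ and note that $x=(I-A_a+D)^{-1}Uz\geq0$ satisfies
\[
(I-A_a)x=U(z-C_az).
\]
If $v\gg0$ and $v^TA_a\leq v^T$ for all $a$, as for a common or joint linear copositive Lyapunov function, this gives $v^TUC_a\leq v^TU$. Suppose instead that $D$ is diagonal, and that a positive diagonal $E$ satisfies $(A_a-I)^TE+E(A_a-I)\preceq0$ for all $a$. Multiplying by $x^TE$ gives $(C_az)^T\Lambda(z-C_az)\geq0$, where $\Lambda=U^TEU(U^TDU)^{-1}$. By the Cauchy--Schwarz inequality, $C_a$ does not increase $z^T\Lambda z$. Finally, if $v\gg0$ and $A_av\ll v$ for all $a$, then $C_a\hat Dv\leq\hat Dv$.

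The next result says how much can be lost by any approach of this kind. A related equality question, for Lyapunov exponents under Markov switching, was studied in \cite{CMS}. The last step of our proof adapts the reflection argument of statistical mechanics \cite{FILS}.

\begin{thm}\label{thm:gap}
Every finite family $\cC$ in $\R_+^{d\times d}$ satisfies
\[
\max\{\rho_2,\tfrac12\hat\rho\}\leq\sigma\leq\hat\rho,
\]
and the constant $\frac12$ is best possible. Moreover, $\sigma=\hat\rho$ if and only if $\rho_2=\hat\rho$.
\end{thm}
\begin{proof}
Two-patch networks give $\rho_2\leq\sigma$. If $r>\hat\rho$, then some norm is a common Lyapunov function for $\cC/r$, so $\sigma<r$ by Theorem \ref{thm:main}. Given types $a_1,\dots,a_N$, let $S$ be the cyclic shift matrix and take $P=(S+S^T)/2$. Then
\[
\rho(T(P))\geq\tfrac12\rho(T(S))=\tfrac12\rho(C_{a_1}\cdots C_{a_N})^{1/N},
\]
so $\sigma\geq\hat\rho/2$ by \eqref{eq:jsr}. In Example \ref{ex:three}, $\sigma<1$ for all $\gamma<2$. By homogeneity, $\sigma=\gamma/2=\hat\rho/2$ there.

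It remains to show that $\sigma=\hat\rho>0$ implies $\rho_2=\hat\rho$. Permute the classes to put $\sum_aC_a$ in Frobenius normal form. Every $T(P)$ is then block triangular when ordered by class, so one family of diagonal blocks has the same value of $\sigma$. Passing to this family increases neither $\hat\rho$ nor $\rho_2$. We may therefore assume that $\sum_aC_a$ is irreducible and, after scaling, that $\sigma=\hat\rho=1$.

The products of the $C_a$ are now bounded (compare \cite{MasWir}). Indeed, given $l,l'$, fix a product $Y$ with $y_{l'l}>0$. Every product $X$ satisfies $x_{ll'}y_{l'l}\leq(XY)_{ll}\leq\rho(XY)\leq1$. Hence $\|x\|_*=\sup_X\|Xx\|$, with the empty product included, is a norm in which $\|C_a\|_*\leq1$ for all $a$.

Suppose that $\rho_2<1$, and choose $q\geq1$ with $\|(C_aC_b)^q\|_*\leq\frac12$ for all $a,b$. Take any network with $\lambda=\rho(T(P))>0$, and let $u=(u_i)$ be a corresponding nonnegative eigenvector. Put $f_i=\|u_i\|_*$, normalised so that $\|f\|=1$. Let $\Pi_a$ be the diagonal projection onto the patches of type $a$. Since $\lambda f\leq Pf$,
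\[
\lambda\leq f^TPf=\sum_{a,b}f^T\Pi_aP\Pi_bf.
\]
So there are $a,b$ for which $Q=\Pi_aP\Pi_b$ satisfies $f^TQf\geq\lambda/m^2$.

Expand $\lambda^{2q}u=T(P)^{2q}u$ as a sum over walks in the network. Every matrix product that appears has $\|\cdot\|_*$ at most $1$, and $(C_aC_b)^q$ has norm at most $\frac12$. Thus
\[
\lambda^{2q}f\leq P^{2q}f-\tfrac12(\Pi_aP\Pi_bP)^qf\leq P^{2q}f-\tfrac12(QQ^T)^qf,
\]
where we used the symmetry of $P$ to write $QQ^T=\Pi_aP\Pi_bP\Pi_a$. By Jensen's inequality and the Cauchy--Schwarz inequality,
\[
f^T(QQ^T)^qf\geq\|Q^Tf\|^{2q}\geq(f^TQf)^{2q}\geq(\lambda/m^2)^{2q}.
\]
Since $f^TP^{2q}f\leq1$, we obtain $\lambda^{2q}\leq(1+\frac12m^{-4q})^{-1}$. This bound is less than one and does not depend on the network, which contradicts $\sigma=1$.
\end{proof}

Thus either two patches are already the worst case, or every bound from a common Lyapunov function exceeds $\sigma$ by a fixed positive amount. Theorem \ref{thm:gap} also gives a simple sufficient condition for dispersal-driven growth. If a product of $N$ transit matrices has spectral radius greater than $2^N$, then the corresponding ring of $N$ patches is unstable.

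\section{Leslie matrices and RDS}\label{sec:Les}
An \emph{extended Leslie matrix} is a nonnegative matrix whose non-zero entries lie in the first row, on the subdiagonal, or in position $(n,n)$. If $D$ has one non-zero row, then the transit matrices are scalars less than one, and $\sigma\leq\hat\rho<1$. So the theorem of \cite{MMM} on one dispersing class holds on all networks. With two dispersing classes, instability can occur \cite[Example 3]{MMM}. When both transitions lie on the subdiagonal, we can say exactly when it does. For a pair $A,B$, write
\[
M(D)=\begin{pmatrix}A-D&D\\ D&B-D\end{pmatrix}.
\]

\begin{thm}\label{thm:Les}
Let $A,B$ be Schur-stable extended Leslie matrices. Suppose that $0\leq D\leq A$, $D\leq B$, and that $D$ has exactly two non-zero entries, both on the subdiagonal. The following are equivalent.
\begin{itemize}
\item[(i)] $\det(I-M(D))>0$.
\item[(ii)] $M(D')$ is Schur-stable whenever $0\leq D'\leq D$.
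\item[(iii)] $(\{A,B\},D')$ is RDS on networks whenever $0\leq D'\leq D$.
\end{itemize}
\end{thm}
\begin{proof}
Clearly (iii) implies (ii), and (ii) implies (i).

Assume (i). The matrices $D'$ form a rectangle. Each of the two free entries enters $M(D')$ through a rank-one matrix, so $\det(I-M(D'))$ is affine in each entry separately. At three corners, $D'$ has at most one non-zero entry, so $M(D')$ is Schur-stable and the determinant is positive. By (i), it is positive at the fourth corner, and hence on the whole rectangle. Thus the eigenvalue $\rho(M(D'))$ never equals $1$. As $\rho(M(0))<1$, continuity gives (ii).

Assume (ii). We need only consider $D'$ with two non-zero entries, say in positions $(i+1,i)$ and $(j+1,j)$ with $i<j\leq n-1$. Put $L=A-D'$ and $R=(I-L)^{-1}\geq0$. Up to a positive scaling of its rows, the transit matrix $C_A$ is
\[
\begin{pmatrix}r_{i,i+1}&r_{i,j+1}\\ r_{j,i+1}&r_{j,j+1}\end{pmatrix}.
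\]
Since $R=I+LR$, for $2\leq l\leq n-1$ the $l$th row of $R$ is $e_l^T$ plus a nonnegative multiple of the preceding row. So row $j$ is a multiple of row $i$ plus a vector $w^T\geq0$ supported on $\{i+1,\dots,j\}$. The displayed matrix therefore has determinant $-r_{i,j+1}w_{i+1}\leq0$. Hence $\det C_A\leq0$, and likewise $\det C_B\leq0$.

By (ii) and Lemma \ref{lem:red}, $\rho_2<1$. Laskawiec \cite{Las} showed that $\hat\rho=\rho_2$ for pairs of $2\times2$ matrices with negative determinants. We give a short argument that covers our case. Let $\rho_2<r<1$, and put $X=C_A/r$, $Y=C_B/r$. By the Cayley--Hamilton theorem,
\[
X^2=(\operatorname{tr}X)X+|\det X|\,I.
\]
The two coefficients are nonnegative, and their sum is less than one because $\det(I-X)>0$. The same holds for $Y$. By induction on length, every product of $X$ and $Y$ is a nonnegative combination of $I$ and alternating products, with coefficients summing to at most one. The alternating products are bounded, as $\rho(XY)<1$. Hence $\sigma\leq\hat\rho\leq r<1$, and (iii) follows from Lemma \ref{lem:red}.
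\end{proof}

The following construction shows what happens with more dispersing classes. Let $b_1\cdots b_d$ be a word in the types that uses at least two of them, and let $\gamma>0$. With $n=2d$, and index $2d+1$ read as $1$, set
\[
D=\sum_{l=1}^de_{2l}e_{2l-1}^T,\qquad A_a=D+\gamma\sum_{l:\,b_l=a}e_{2l+1}e_{2l}^T.
\]
Each $A_a$ is a nilpotent Leslie matrix. The life cycle has $d$ stages, and stage $l$ can be completed only in habitat $b_l$. A diagonal similarity that fixes $D$ moves all the factors $\gamma$ into the fecundity entry, so that the survival rates lie in $[0,1]$. Since $(A_a-D)^2=0$, the transit matrices are
\[
C_a=\gamma\sum_{l:\,b_l=a}e_{l+1}e_l^T\qquad(\text{indices modulo }d),
\]
and $\hat\rho(\cC)=\gamma$. If $\gamma>1$, switching along the life cycle produces growth, so neither $\cA$ nor $\cC$ has a common Lyapunov function. The word $123$ gives Example \ref{ex:three}. The next two examples involve only a pair of matrices.

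\begin{example}
For the word $112$, the product $C_1C_2=\gamma^2e_2e_3^T$ is nilpotent. So $M(D)$ is Schur-stable for every $\gamma$. However, a ring of three patches is unstable when $\gamma>2$. Thus (i) does not imply (iii) in Theorem \ref{thm:Les} when three classes disperse.
\end{example}

\begin{example}
For the word $1122$ and $1<\gamma<2$, put
\[
H_0(x,y)=(x_2+x_4)^2-(y_2+y_4)^2+2(x_1y_2-x_2y_1+x_3y_4-x_4y_3).
\]
Then
\begin{align*}
H_0(C_1x,x)&=-\gamma(2-\gamma)x_1^2-x_2^2-x_4^2+2(\gamma-1)x_2x_4\\
&\leq-(2-\gamma)(x_1^2+x_2^2+x_4^2),
\end{align*}
while $\|C_1x\|^2-\|x\|^2\leq\gamma^2(x_1^2+x_2^2)-x_3^2$. The same estimates hold for $C_2$ with all indices shifted by two. Hence $H_0(x,y)+\varepsilon(\|x\|^2-\|y\|^2)$ is a CSLF for small $\varepsilon>0$. With this $D$, the pair is RDS on networks although it has no common Lyapunov function. It also follows that $\sigma=\hat\rho/2$, so Theorem \ref{thm:gap} is sharp even for pairs of Leslie matrices.
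\end{example}

\section{Nonlinear systems and RDS}\label{sec:non}
Skew functions remain exact for order-preserving nonlinear models, including those with Allee effects, for which linearisation does not decide global extinction. Let $X=[0,1]^n$ and $D\in\R_+^{n\times n}$. Let $f_1,\dots,f_m:X\to X$ be continuous, and assume that each map $x\mapsto f_a(x)-Dx$ is nonnegative and order-preserving. Replacing $A_{a_i}x_i$ by $f_{a_i}(x_i)$ in \eqref{eq:net} gives
\[
x_i(t+1)=F_{a_i}\Big(x_i(t),\sum_jp_{ij}x_j(t)\Big),\qquad F_a(x,y)=f_a(x)+D(y-x).
\]
Each $F_a$ maps $X\times X$ into $X$ and is order-preserving.

Let $\theta_t$ be the supremum of the mean population $\bar x(t)=N^{-1}\sum_i\one^Tx_i(t)$ over all networks and all initial states in $X^N$. By monotonicity, it is enough to consider the \emph{maximal trajectory}, which starts from $x_i(0)=\one$ and is nonincreasing. So $\theta_t$ decreases to a limit $\theta$. The mean population tends to zero uniformly over networks and initial states if and only if $\theta=0$.

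\begin{thm}\label{thm:non}
Under these assumptions,
\[
\theta=\inf_H\ \max\big\{\one^Tx+H(x,y):\ x,y\in X,\ x\leq F_a(x,y)\text{ for some }a\big\},
\]
where the infimum is over all skew functions $H$ on $X$.
\end{thm}
\begin{proof}
Let $H$ be a skew function for which the maximum equals $b$, and let $\varepsilon>0$. By compactness, there is $K\geq0$ such that
\[
\one^Tx+H(x,y)\leq b+\varepsilon+K\,\one^T\big(x-F_a(x,y)\big)^+\qquad\text{for all }x,y,a,
\]
where $(\cdot)^+$ is the entrywise positive part. Apply this at every patch of the maximal trajectory, average, and use \eqref{eq:jensen}. This gives
\[
\bar x(s)\leq b+\varepsilon+K(\bar x(s)-\bar x(s+1)).
\]
Averaging over $0\leq s<t$ yields $\theta_t\leq b+\varepsilon+Kn/t$. Hence $\theta\leq b$.

Conversely, let $b>\theta$ and fix $t$ with $\theta_t<b$. Consider a \emph{weighted network}, given by types $a_i$ and a symmetric matrix $Z\geq0$ whose row sums $\mu_i$ are positive and add up to one. Its dynamics use $p_{ij}=z_{ij}/\mu_i$. We claim that its maximal trajectory satisfies $\sum_i\mu_i\one^Tx_i(t)\leq\theta_t$. If $Z$ is rational, choose $N$ with every $N\mu_i$ an integer, and replace patch $i$ by $N\mu_i$ copies, linked with weights $z_{ij}/(N\mu_i\mu_j)$. This is an ordinary network with the same maximal trajectory, which proves the claim. The general case follows by continuity.

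Let $\omega$ be a modulus of continuity for the $F_a$ in the maximum norm. Suppose that points $u_i\in X$ on a weighted network satisfy
\begin{equation}\label{eq:sub}
u_i\leq F_{a_i}\Big(u_i,\sum_jp_{ij}u_j\Big)+\one/k\qquad\text{for all }i.
\end{equation}
By induction, $u_i\leq x_i(s)+\omega_s\one$, where $\omega_0=0$ and $\omega_{s+1}=\omega(\omega_s)+1/k$. We can therefore fix an integer $k$, independent of the network, so large that \eqref{eq:sub} implies $\sum_i\mu_i\one^Tu_i<b$.

Let $X_k=\{0,1/k,\dots,1\}^n$. For a probability vector $\nu$ on $X_k$, write $\bar\nu\in X$ for its mean, and let $\delta_u$ be the point mass at $u$. Let $\Theta$ be the compact set of triples $(a,u,\nu)$ with $u\in X_k$ and $u\leq F_a(u,\bar\nu)+\one/k$. Associate with each triple the point
\[
\big(\one^Tu,\ \delta_u\nu^T-\nu\delta_u^T\big).
\]
We show that the convex hull of these points misses the ray $[b,\infty)\times\{0\}$. Take a convex combination of triples $(a_i,u_i,\nu_i)$, with weights $\mu_i>0$, whose second component vanishes. Then $Y=\sum_i\mu_i\delta_{u_i}\nu_i^T$ is symmetric. Put
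\[
z_{ij}=\frac{\mu_i\nu_i(u_j)\,\mu_j\nu_j(u_i)}{Y(u_i,u_j)},
\]
with $0/0=0$. Then $Z$ is symmetric, and $\sum_{j:\,u_j=v}z_{ij}=\mu_i\nu_i(v)$ for each $v\in X_k$. So $Z$ defines a weighted network with $\sum_jp_{ij}u_j=\bar\nu_i$. Thus \eqref{eq:sub} holds, and the first component is less than $b$.

The convex hull is compact, so strict separation gives $\tau\geq0$ and a skew-symmetric matrix $h$ with $\tau\one^Tu+\delta_u^Th\nu<\tau b$ on $\Theta$. The triple $(a,0,\delta_0)$ shows that $\tau>0$, so we may take $\tau=1$. Define
\[
H(x,y)=\min_{\alpha:\ \bar\alpha\geq x}\ \max_{\nu:\ \bar\nu\geq y}\ \alpha^Th\nu,
\]
where $\alpha,\nu$ are probability vectors on $X_k$. The two constraint sets are non-empty polytopes, and by Hoffman's error bound \cite{Hof} they depend continuously on $x$ and $y$. Hence $H$ is continuous. It is convex in $x$, as the value of a convex programme, and antisymmetric by the minimax theorem.

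Now suppose that $x\leq F_a(x,y)$, and round $x$ up to the nearest point $u\in X_k$. Then $(a,u,\nu)\in\Theta$ whenever $\bar\nu\geq y$. Choosing $\alpha=\delta_u$ gives $\one^Tx+H(x,y)<b$. As $b>\theta$ was arbitrary, the proof is complete.
\end{proof}

\section{Concluding remarks}
Theorem \ref{thm:main} shows that skew Lyapunov functions characterise RDS on undirected networks with one diffusion matrix, and Theorem \ref{thm:non} gives the corresponding duality for order-preserving nonlinear systems. Theorem \ref{thm:gap} explains both the usefulness and the limits of ordinary common Lyapunov functions, while Theorem \ref{thm:Les} identifies a class of Leslie models for which the two-patch problem already decides every network.

The converse theorem concerns networks of all sizes and a common stability margin. It does not assert that a CSLF is necessary for a single two-patch system. When $D$ ranges over a set, it provides one CSLF for each $D$. It would be of interest to treat links whose diffusion matrices are not proportional, and continuous-time systems with a general invariant cone as in \cite{deLee}.

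\begin{thebibliography}{99}
\bibitem{AmSon} Z. Aminzare, E.D. Sontag, Logarithmic Lipschitz norms and diffusion-induced instability, Nonlinear Anal. 83 (2013) 31--49.
\bibitem{BerPle} A. Berman, R.J. Plemmons, Nonnegative Matrices in the Mathematical Sciences, SIAM, 1994.
\bibitem{CMS} Y. Chitour, G. Mazanti, M. Sigalotti, On the gap between deterministic and probabilistic joint spectral radii for discrete-time linear systems, arXiv:1812.08399.
\bibitem{deLee} P. De Leenheer, Stability of diffusively coupled linear systems with an invariant cone, Linear Algebra Appl. 580 (2019) 396--416.
\bibitem{FTD} M.K.H. Fan, A.L. Tits, J.C. Doyle, Robustness in the presence of mixed parametric uncertainty and unmodeled dynamics, IEEE Trans. Automat. Control 36 (1991) 25--38.
\bibitem{FILS} J. Fr\"ohlich, R. Israel, E.H. Lieb, B. Simon, Phase transitions and reflection positivity I, Comm. Math. Phys. 62 (1978) 1--34.
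\bibitem{GhoMoa} N. Ghoussoub, A. Moameni, A self-dual polar factorization for vector fields, Comm. Pure Appl. Math. 66 (2013) 905--933.
\bibitem{Guiv} C. Guiver, D. Packman, S. Townley, A necessary condition for dispersal driven growth of populations with discrete patch dynamics, J. Theoret. Biol. 424 (2017) 11--25.
\bibitem{Hof} A.J. Hoffman, On approximate solutions of systems of linear inequalities, J. Res. Nat. Bur. Standards 49 (1952) 263--265.
\bibitem{Jun} R. Jungers, The Joint Spectral Radius: Theory and Applications, Springer, 2009.
\bibitem{Kra} E. Krauss, A representation of arbitrary maximal monotone operators via subgradients of skew-symmetric saddle functions, Nonlinear Anal. 9 (1985) 1381--1399.
\bibitem{Las} P. Laskawiec, Partial classification of spectrum maximizing products for pairs of $2\times2$ matrices, arXiv:2406.16680.
\bibitem{Mas} O. Mason, A note on diffusive solutions of the Lyapunov and Riccati inequalities for quasi-monotone (QM) mappings on cones, arXiv:2602.17828.
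\bibitem{MasSho} O. Mason, R. Shorten, On linear copositive Lyapunov functions and the stability of switched positive linear systems, IEEE Trans. Automat. Control 52 (2007) 1346--1349.
\bibitem{MasWir} O. Mason, F. Wirth, Extremal norms for positive linear inclusions, Linear Algebra Appl. 444 (2014) 100--113.
\bibitem{MMM} B. McGrane-Corrigan, R. de Andrade Moral, O. Mason, Observations on robust diffusive stability and common Lyapunov functions, arXiv preprint, June 2025.
\bibitem{Roc} R.T. Rockafellar, Convex Analysis, Princeton University Press, 1970.
\end{thebibliography}

\end{document}
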